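# Optimal Regret for Every Variance Sequence in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-adaptive regret bounds for linear bandits depend on the total noise variance $\sum_k\sigma_k^2$, and on the time horizon $K$ only through hidden logarithms. We ask how fast the noise must fade for the regret of an infinite game to be finite. We answer by determining the minimax regret of every variance sequence. Suppose that $\sigma_k$ is announced together with the $k$-th arm set. At any fixed failure probability $\delta\le1/3$, for all dimensions $d\ge2$ and all $K\le\infty$, the minimax regret is of order
$$
\min\{d,K\}+\sup\Big\{\sum_{k\le K}g_k:\ 0\le g_k\le\exp\Big(-\sum_{s\le k}\frac{g_s^2}{d^2\sigma_s^2}\Big)\text{ for all }k\Big\},
$$
with no logarithmic gap. One algorithm attains this rate for all sequences and horizons. Finite total variance turns out not to suffice for finite regret. For nonincreasing variances, the exact condition is the one that Salem and Zygmund introduced for random Fourier series. The order of the variances also matters: reversing it can reduce the regret from $\ln\ln K$ to a constant. The upper bound turns the value function of the displayed optimization problem into a concave potential for the posterior covariance.

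## 1 Introduction

Without noise, a $d$-dimensional linear bandit is a finite problem. A learner who knows that rewards are exact errs at most $d$ times, however long the game lasts. With constant noise, the regret after $K$ steps is roughly $d\sqrt K$. Variance-adaptive bounds interpolate between these cases through the total variance $A_K=\sum_{k\le K}\sigma_k^2$. Zhang et al. [14] obtained $\tilde O(d^{4.5}\sqrt{A_K}+d^5)$, Kim, Yang and Jun [8] reduced this to $\tilde O(d^{1.5}\sqrt{A_K}+d^2)$, and Zhao et al. [15] reached $\tilde O(d\sqrt{A_K}+d)$.

The analysis of [8] rests on an elliptical potential count lemma, which bounds the number of uncertain steps in an entire infinite game. In the resulting regret bound, $K$ survives only inside the $\tilde O$. This suggests a question that, to our knowledge, has not been studied:

*How fast must the noise fade for the total regret to be finite? Is $\sum_k\sigma_k^2<\infty$ enough?*

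Bounds that are tight only up to logarithms cannot locate the threshold. The upper bounds above carry positive powers of $\ln K$. The best lower bound for a general sequence, $\Omega(d\sqrt{A_K}/\ln K)$ by He and Gu [5], carries a negative power.

In this paper, we close this gap for every sequence. We define a functional $\Phi_K$ of the variances and show that the minimax regret at fixed confidence is of order $\min\{d,K\}+\Phi_K$. For nonincreasing variances, it follows that finite regret is achievable exactly when
$$
\sum_{k\ge2}\frac{\big(\sum_{s\ge k}\sigma_s^2\big)^{1/2}}{k\sqrt{\ln k}}<\infty. \tag{1}
$$
This is the sufficient condition of Salem and Zygmund [13] for almost sure uniform convergence of $\sum_k\pm\sigma_k\cos kt$. For example, $\sigma_k^2=1/(k\ln^\gamma(k+2))$ has finite total variance when $\gamma>1$, but permits finite regret only when $\gamma>2$. We prove the upper bound in Section 3 and the lower bound in Section 4, and we evaluate $\Phi_K$ in Section 5.

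**Related work.** Heteroscedastic linear bandits with observed variances are studied in [9, 17], and with unknown variances in [14, 8, 15, 7]. Our lower bound applies to both settings. Our upper bound needs a variance bound before the arm is chosen, as in the protocol of [5], so it does not replace the guarantees for unknown variances.

Jia et al. [6] give lower bounds under a total variance budget. He and Gu [5] treat a given sequence with $A_K\ge1+384d^2$. In that range, our results raise their lower bound to at least $\Omega(d\sqrt{A_K\ln(A_K/d^2)})$. For constant variance and large $K$, the rate $d\sqrt{K\ln K}$ is known from Li et al. [11] and Foster et al. [3]. For simple regret on a fixed arm set, Zhao et al. [16] show that the total variance can overstate the difficulty.

Our proofs use several earlier ideas. The lower bound adapts the scale-by-scale construction of [11]. The upper bound uses layered elimination [1], minimax duality [2, 10], the decoupling argument for Thompson sampling [12], and the reduction of posterior covariance under general priors due to Hamidi and Bayati [4]. The main new ingredient is a potential that is adapted to the variance sequence.

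## 2 Problem Definition

**Notations.** Let $d\ge2$ and let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$. We write $a\wedge b=\min\{a,b\}$ and $\|x\|_V^2=x^\top Vx$. For a positive semidefinite $M$, $\operatorname{tr}f(M)$ is the sum of $f$ over the eigenvalues of $M$. The letters $c$ and $C$ denote positive absolute constants.

**Linear bandits.** Fix a sequence $\sigma=(\sigma_k)$ in $[0,1]$. At step $k$, the learner sees $\sigma_k$ and a nonempty compact arm set $\mathcal X_k\subseteq\mathbb B$. It selects $x_k\in\mathcal X_k$ and receives $r_k=x_k^\top\theta^*+\epsilon_k$, where $\theta^*\in\mathbb B$ is unknown. With $\mathcal F_k$ denoting everything up to and including $x_k$, we assume
$$
\mathbb E[\epsilon_k\mid\mathcal F_k]=0,\qquad \mathbb E[\epsilon_k^2\mid\mathcal F_k]\le\sigma_k^2 .
$$
The noise need not be bounded. An *instance* for $\sigma$ consists of $\theta^*$ and a possibly randomized rule that generates arm sets and such noise from the past. The gap at step $k$ is $\Delta_k=\max_{x\in\mathcal X_k}(x-x_k)^\top\theta^*\in[0,2]$. The regret is $\mathcal R^K=\sum_{k\le K}\Delta_k$, and we allow $K=\infty$.

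**Admissible gaps.** Put $b_k=d\sigma_k$. A nonnegative sequence $g$ is *admissible* if $g_k=0$ whenever $b_k=0$ and, with $0/0=0$,
$$
g_k\le e^{-U_k}\quad\text{for all }k,\qquad\text{where } U_k=\sum_{s\le k}g_s^2/b_s^2 .
$$
We define
$$
\Phi_K=\Phi_K(\sigma)=\sup\Big\{\sum_{k\le K}g_k:\ g\text{ admissible}\Big\}.
$$
Lowering entries of $g$ preserves admissibility. Hence $\Phi_K$ depends only on $\sigma_1,\dots,\sigma_K$, and it increases to $\Phi_\infty$.

Intuitively, an environment that inflicts a gap $g_k$ leaks about $g_k^2/b_k^2$ units of information on each coordinate of $\theta^*$. After $U_k$ units, the remaining uncertainty is about $e^{-U_k}$, and the gap cannot exceed it.

## 3 Regret Upper Bound

Our algorithm has two parts. A screening step removes arms whose gap is much larger than
$$
\rho_k=(d\sigma_k^2)^{1/4}.
$$
An inner policy then controls the truncated gaps $\Delta_k\wedge\rho_k$.

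The inner policy works on finite alphabets. For each $k$, fix a finite set of positive values for $\sigma_k$, a finite set of arms in $\mathbb B$, and a finite set of rewards. A *finite instance* has a variance sequence, arms and rewards in these sets. It stops after a finite number $K$ of steps that is not announced in advance.

**Proposition 1.** *There is a policy $\pi$ that satisfies, on every finite instance,*
$$
\mathbb E\sum_{k\le K}(\Delta_k\wedge\rho_k)\le88\,(d+\Phi_K).
$$

To apply $\pi$, we round its inputs. Let $\alpha_k=2^{-k}/d$ and $\zeta_k=\delta\alpha_k^2/20$.

- We replace $\sigma_k$ by $\bar\sigma_k=\alpha_k(\lceil\sigma_k/\alpha_k\rceil+1)$ and put $\bar\rho_k=(d\bar\sigma_k^2)^{1/4}$.
- We replace each arm by a nearest point of a finite $\zeta_k$-net of $\mathbb B$.
- We clip the reward to $[-2-1/\zeta_k,\,2+1/\zeta_k]$. We then round it randomly, without bias, to a finite grid of spacing at most $\zeta_k$ that contains $\pm2$.

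> **Algorithm 1**
>
> **Initialize:** $\kappa=5/\sqrt\delta$. For each layer $j\ge1$, set $V_j=16^{-j}I$ and $z_j=0$. Write $\hat\theta_j=V_j^{-1}z_j$.
>
> **For** $k=1,2,\dots$:
> 1. Observe $\sigma_k$ and $\mathcal X_k$. Set $\mathcal Y=\mathcal X_k$.
> 2. For $j=1,2,\dots$, as long as $2^{-j}\ge\bar\rho_k$:
>    - If some $x\in\mathcal Y$ has $\|x\|_{V_j^{-1}}\ge1$, set $\mathcal Y=\{x\}$, call step $k$ *forced in layer $j$*, and go to line 3.
>    - Otherwise, keep only those $x\in\mathcal Y$ with $x^\top\hat\theta_j\ge\max_{x'\in\mathcal Y}x'^\top\hat\theta_j-2\kappa2^{-j}$.
> 3. Give $\bar\sigma_k$ and the rounded set $\mathcal Y$ to $\pi$. Pull an arm $x_k\in\mathcal Y$ that rounds to its choice, and return the rounded reward to $\pi$.
> 4. If step $k$ was forced in layer $j$, add $x_kx_k^\top$ to $V_j$ and $r_kx_k$ to $z_j$.

The screening step is analyzed with the count lemma of [8] in Appendix A.1.

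**Lemma 1** (Screening). *With probability at least $1-\delta/3$, the forced steps of the whole infinite game have total regret at most $160\kappa d$, and at every other step $\mathcal Y$ contains an optimal arm and only arms with gap at most $8\kappa\bar\rho_k$.*

**Theorem 1.** *Let $\delta\in(0,1)$. For every sequence $\sigma$, every instance for $\sigma$ and every $K\le\infty$, Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$
\mathcal R^K\le C\delta^{-3/2}\big((d\wedge K)+\Phi_K\big).
$$

The algorithm knows neither $K$ nor the future variances. For a known finite $K\ge2$, a variant satisfies $\mathbb E\mathcal R^K\le C(\Phi_K+d\ln K)$. We prove this in Appendix A.3, where we also show that finite regret requires a positive failure probability.

**Properties of the functional and the potential.** The usual log-determinant potential values information equally at all scales and all times. We need a potential that values information by how much regret the environment could extract in exchange for it. Fix $R\ge1$ and put
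$$
\mu_k=1\wedge(b_k^2/R).
$$
The next lemma shows that we can afford to lose $\mu_k$ at every step.

**Lemma 2.** *If $R\ge\Phi_K$, then $\sum_{k\le K}\mu_k\le3R$.*

*Proof.* Otherwise some prefix has sum in $(3R,3R+1]$. Set $g_k=\mu_k/3$ on this prefix and $g_k=0$ afterwards. Since $\mu_k^2/b_k^2\le\mu_k/R$, we have $U_k\le4/9$, so $g_k\le1/3\le e^{-U_k}$. Thus $g$ is admissible and $\Phi_K>R$, a contradiction. ∎

For $t\in[0,1]$, let $\phi_k(t)$ be the supremum of $\sum_{s<k}g_s$ over admissible $g$ with $e^{-U_{k-1}}\ge t$. It lies in $[0,\Phi_{k-1}]$, is nonincreasing in $t$, and is nondecreasing in $k$. Appending one term to $g$ shows that
$$
\phi_{k+1}\big(te^{-h^2/b_k^2}\big)\ge\phi_k(t)+h\qquad\text{whenever }0\le h\le te^{-h^2/b_k^2}. \tag{2}
$$
The function $\phi_k$ has no useful curvature, so we average it over dilations. For $\tau\ge0$, define
$$
f_k(\tau)=R\tau^{1/4}-\int_0^1\phi_k\Big(\big(1\wedge(\tau/z)\big)^{1/4}\Big)\,dz .
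$$
Note that $f_{k+1}$ is determined by $R$ and $\sigma_1,\dots,\sigma_k$. The following properties are proved in Appendix A.2.

**Lemma 3** (Potential). *Let $\tau\ge0$, $u\in[0,1]$ and $D=f_k(\tau)-f_{k+1}((1-u)\tau)$.*

(i) *The function $f_k$ is concave and nondecreasing, and $-\Phi_{k-1}\le f_k(\tau)\le R\tau^{1/4}$.*

(ii) *We have $D\ge Ru\tau^{1/4}/4$.*

(iii) *Suppose that $0<\mu_k<1$, that $y\ge0$, and that $g=y\sqrt\tau$ satisfies $g^2\le2b_k^2u$. Then $g\le6D+\mu_k(1+y^2)$.*

### 3.1 Proof of Proposition 1

We first bound the Bayesian regret. Draw a finite instance from a finitely supported prior, so that $\theta^*$, $\sigma$ and $K$ are all random. Let $\mathbb E_k$ condition on what the learner has seen just before choosing $x_k$, including $\sigma_k$ and $\mathcal X_k$. Let $\bar\theta_k$ and $\Sigma_k$ be the corresponding posterior mean and covariance of $\theta^*$. Let $\Sigma_{K+1}$ be the posterior covariance when the game stops. We always have $\operatorname{tr}\Sigma_k\le1$.

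Write $w(x)=\|x\|_{\Sigma_k}$ and consider the following policy. If some arm has $w(x)>\sigma_k$, call the step *wide* and pull such an arm. Otherwise, draw $x_k$ from the posterior law of the optimal arm $x_k^*$, with ties broken by a fixed rule.

**Covariance reduction.** Work in an eigenbasis of $\Sigma_k$, with eigenvalues $\lambda_i$. Given $x_k=x$, the estimator
$$
\bar\theta_{k,i}+\frac{\lambda_ix_i}{w(x)^2+\sigma_k^2}\,(r_k-x^\top\bar\theta_k)
$$
of $\theta_i^*$ has mean squared error at most $\lambda_i-\lambda_i^2x_i^2/(w(x)^2+\sigma_k^2)$. The next posterior mean does at least as well. Therefore
$$
\mathbb E_k(\Sigma_{k+1})_{ii}\le(1-u_i)\lambda_i,\qquad u_i=\mathbb E_k\frac{\lambda_ix_{k,i}^2}{w(x_k)^2+\sigma_k^2}\in[0,1].
$$
For concave $f$ we have $\operatorname{tr}f(M)\le\sum_if(M_{ii})$, because the diagonal of $M$ is a doubly stochastic image of its spectrum. Put $\tau_i=d\lambda_i$. For every concave nondecreasing $f$ known at step $k$, Jensen's inequality then gives
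$$
\mathbb E_k\operatorname{tr}f(d\Sigma_{k+1})\le\sum_if\big((1-u_i)\tau_i\big). \tag{3}
$$

**One step.** Fix $R\ge d$ and let $G_k=\frac1d\operatorname{tr}f_k(d\Sigma_k)$. By Lemma 3(i) and $\operatorname{tr}\Sigma_k\le1$, we have $-\Phi_{k-1}\le G_k\le R$. Put $D_i=f_k(\tau_i)-f_{k+1}((1-u_i)\tau_i)\ge0$. By (3), $\mathbb E_k[G_k-G_{k+1}]\ge\frac1d\sum_iD_i$. We claim that
$$
\mathbb E_k[\Delta_k\wedge\rho_k]\le8\,\mathbb E_k[G_k-G_{k+1}]+2\mu_k. \tag{4}
$$

Suppose first that the step is wide, with arm $x$ and $w=w(x)$. The numbers $p_i=\lambda_ix_i^2/w^2$ sum to one, and $u_i\ge p_i/2$. Summing over the indices with $\lambda_i>0$, Lemma 3(ii) and the convexity of $s\mapsto s^{-1/4}$ give
$$
\frac8d\sum_iD_i\ \ge\ \sum_ip_i\tau_i^{1/4}\ \ge\ \Big(\sum_i\frac{p_i}{\tau_i}\Big)^{-1/4}\ \ge\ (dw^2)^{1/4}\ \ge\ \rho_k .
$$

Suppose next that the step is not wide. If $\mu_k=1$, then (4) follows from $\Delta_k\le2$. If $\mu_k<1$, let $y_i=(d\,\mathbb E_kx_{k,i}^2)^{1/2}$ and $g_i=y_i\sqrt{\tau_i}$. Then $\sum_iy_i^2\le d$. Since $w(x_k)\le\sigma_k$, we also have $u_i\ge g_i^2/(2b_k^2)$. Conditionally on the past, $x_k$ has the law of $x_k^*$ and is independent of $\theta^*$. Cauchy–Schwarz in each coordinate and Lemma 3(iii) yield
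$$
\mathbb E_k\Delta_k=\mathbb E_k\big[(x_k^*)^\top(\theta^*-\bar\theta_k)\big]\le\frac1d\sum_ig_i\le\frac6d\sum_iD_i+2\mu_k .
$$
This proves (4). At steps that are not wide, it holds without the truncation.

**Summation.** Let $R(k)$ be the smallest number of the form $2^id$ that is at least $d+\Phi_k$. It is known at step $k$, and the steps with a given value $R(k)=R$ form an interval. On this interval we apply (4) with that $R$.

On every sample path, the differences $G_k-G_{k+1}$ over the interval sum to at most $2R$. By Lemma 2, the $\mu_k$ sum to at most $3R$. A nonempty interval thus contributes at most $22R$. The distinct values of $R(k)$ for $k\le K$ sum to at most $4(d+\Phi_K)$, so
$$
\mathbb E\Big[\sum_{k\le K}(\Delta_k\wedge\rho_k)-88(d+\Phi_K)\Big]\le0. \tag{5}
$$

**Removing the prior.** For games of at most $n$ steps there are finitely many deterministic policies. The left side of (5) is bilinear in the prior and in a mixture of these policies. By the minimax theorem, one randomized policy $\pi_n$ satisfies (5) on every finite instance with $K\le n$.

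Describe $\pi_n$ by its action probabilities at each history. There are countably many histories, so a subsequence of $(\pi_n)$ converges at all of them to a policy $\pi$. On a given finite instance, the left side of (5) is a polynomial in finitely many action probabilities. Hence (5) holds for $\pi$. ∎

### 3.2 Proof of Theorem 1

We first compare $\bar\sigma$ with $\sigma$. Let $g$ be admissible for $\bar\sigma$. At steps with $\sigma_k\ge\alpha_k$ we have $\bar\sigma_k\le3\sigma_k$, so the restriction of $g/3$ to these steps is admissible for $\sigma$. At the other steps $d\bar\sigma_k\le3\cdot2^{-k}$, and $e^{-v}\le1/v$ gives $g_k\le(d\bar\sigma_k)^{2/3}$. Consequently,
$$
\Phi_K(\bar\sigma)\le3\Phi_K(\sigma)+4. \tag{6}
$$

Rounding introduces a small bias, which we remove by a coupling. Let $\tilde x_k$ and $\tilde r_k$ be the rounded arm and reward. Clipping moves the conditional mean by at most $\mathbb E[|\epsilon_k|\mathbf 1\{|\epsilon_k|>1/\zeta_k\}\mid\mathcal F_k]\le\zeta_k$. So the conditional mean of $\tilde r_k$ is within $2\zeta_k$ of $\tilde x_k^\top\theta^*\in[-1,1]$. Its conditional second moment about $x_k^\top\theta^*$ is at most $\sigma_k^2+\zeta_k^2$.

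Consider an idealized run in which the reward passed to $\pi$ is replaced by $2$ or $-2$, with the probability that makes its mean exactly $\tilde x_k^\top\theta^*$. This probability is at most $2\zeta_k$. The resulting variance is at most $\sigma_k^2+19\zeta_k\le\bar\sigma_k^2$. Up to any finite time, $\pi$ therefore faces a finite instance for $\bar\sigma$. The idealized and actual runs agree forever, except with probability $\sum_k2\zeta_k\le\delta/3$.

Let $\tilde\Delta_k$ be the gap of $\tilde x_k$ within the rounded set given to $\pi$. Apply Proposition 1 to the idealized run, using monotone convergence if $K=\infty$. By Markov's inequality and the coupling, with probability at least $1-2\delta/3$,
$$
\sum_{k\le K}(\tilde\Delta_k\wedge\bar\rho_k)\le264\,\big(d+\Phi_K(\bar\sigma)\big)/\delta .
$$
On the event of Lemma 1, every step that is not forced satisfies
$$
\Delta_k\le(\tilde\Delta_k+2\zeta_k)\wedge8\kappa\bar\rho_k\le8\kappa(\tilde\Delta_k\wedge\bar\rho_k)+2\zeta_k .
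$$
Adding the forced steps and using (6) gives $\mathcal R^K\le C\delta^{-3/2}(d+\Phi_K)$. For $K<d$, use $\mathcal R^K\le2K$ instead. ∎

## 4 Regret Lower Bound

We now show that, at fixed confidence, Theorem 1 is tight for each individual sequence.

**Theorem 2.** *Fix $\sigma$, $K\le\infty$, and an algorithm that may know both in advance.*

(i) *If $\Phi_K<\infty$, there is an instance on which $\mathcal R^K\ge c((d\wedge K)+\Phi_K)$ with probability greater than $1/3$.*

(ii) *If $K=\infty$ and $\Phi_\infty=\infty$, there is an instance on which $\mathcal R^\infty=\infty$ with probability greater than $1/3$.*

*In these instances the arm sets are finite and fixed before the game, $|\epsilon_k|\le\sigma_k/4$, and $|r_k|\le1/2$.*

The instances thus satisfy the boundedness assumptions of [8]. Together, Theorems 1 and 2 show that bounded and heavy-tailed noise have the same minimax rate at fixed confidence.

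### 4.1 Proof of Theorem 2

Let $g$ be admissible. Call $\{k:\lfloor U_k\rfloor=j\}$ *phase $j$*, for $j\ge0$. Keeping the phases fixed, set $g_k=0$ at the first step of each nonempty phase. This reduces $\sum_kg_k$ by at most $\sum_je^{-j}<2$. Afterwards,
$$
g_k\le e^{-j}\ \text{ in phase }j,\qquad\sum_{k\in\text{phase }j}g_k^2/b_k^2\le1. \tag{7}
$$

**Construction.** Let $n=d-1$ and draw independent uniform vectors $\xi_0,\xi_1,\ldots\in\{\pm1\}^n$. Put
$$
\vartheta=\sum_{l\ge0}e^{-l}\xi_l,\qquad\vartheta^{<j}=\sum_{l<j}e^{-l}\xi_l,\qquad\theta^*=\Big(\frac12,\frac{\vartheta}{4\sqrt n}\Big)\in\mathbb B .
$$
At a step $k$ of phase $j$, offer the arms
$$
x_k(a)=\frac{g_ke^j}{70}\Big(-\frac{a^\top\vartheta^{<j}}{2n},\ \frac a{\sqrt n}\Big),\qquad a\in\{\pm1\}^n .
$$
They lie in $\mathbb B$ by (7), and their means are
$$
x_k(a)^\top\theta^*=\frac{g_k}{280n}\,a^\top\Big(\xi_j+\sum_{l\ge1}e^{-l}\xi_{j+l}\Big).
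$$
Since $\sum_{l\ge1}e^{-l}<0.6$, the best choice is $a=\xi_j$. If the learner's choice differs from $\xi_j$ in a fraction $F_k$ of the coordinates, then $\Delta_k\ge g_kF_k/350$.

When $g_k=0$ we use no noise. Otherwise the noise is independent, with density $p_k(y)=(4/\sigma_k)\cos^2(2\pi y/\sigma_k)$ on $|y|\le\sigma_k/4$. The function $\sqrt{p_k}$ is absolutely continuous, and its derivative has $L^2$ norm $2\pi/\sigma_k$. So the Hellinger affinity between $p_k$ and its shift by $h$ is at least $1-2\pi^2h^2/\sigma_k^2$.

**The current digit stays hidden.** Fix a step $k$ of phase $j$ with $g_k>0$. Compare two instances that differ only in the sign $\xi_{j,i}$. Their arm sets agree through phase $j$. At a step $s$ of a phase $j'\le j$, the mean of each arm differs by at most $g_se^{j'-j}/(70d)$, because $2n\ge d$.

These bounds do not depend on the learner's choices, so the lower bounds on the affinities multiply along the history. By (7), the two laws of the history up to the choice of $x_k$ have affinity at least
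$$
1-\frac{2\pi^2}{70^2}\sum_{l\ge0}e^{-2l}\ \ge\ 1-\frac1{200}.
$$
Their total variation distance is therefore at most $1/10$. Averaging over the signs gives $\mathbb EF_k\ge0.45$.

For finite $K$ with $\sum_{k\le K}g_k>0$, let $Z_K=\sum_{k\le K}g_kF_k\big/\sum_{k\le K}g_k$. Then $Z_K\in[0,1]$ and $\mathbb EZ_K\ge0.45$, so
$$
\mathbb P(Z_K\ge0.1)\ge0.35/0.9>1/3. \tag{8}
$$
On this event, $\mathcal R^K\ge\sum_{k\le K}g_k/3500$.

**Part (i).** Start from a finitely supported admissible $g$ whose sum up to $K$ is at least $\Phi_K/2$. By (8), some choice of signs gives $\mathcal R^K\ge(\Phi_K/2-2)/3500$ with probability greater than $1/3$.

For a second instance, offer the standard basis vectors without noise, and let $\theta^*$ be one half of a uniformly random basis vector. With probability at least $1/2$, the first $K\wedge\lfloor d/2\rfloor$ pulls all miss it. In that case $\mathcal R^K\ge(d\wedge K)/6$. The larger of the two bounds proves (i).

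**Part (ii).** We construct a single admissible $g$ with infinite sum. Suppose $g$ is defined up to step $k_0$, and let $t=e^{-U_{k_0}}$. Take a finitely supported admissible $g'$ with sum at least $k_0+1/t$. Continue with $g_k=tg'_k$ for $k>k_0$, until the support of $g'$ ends. This preserves admissibility and adds at least $1$ to the sum. Repeat indefinitely.

For this $g$, inequality (8) and the reverse Fatou lemma show that $Z_K\ge0.1$ infinitely often with probability at least $0.35/0.9$. On that event $\mathcal R^\infty=\infty$. Fixing the signs suitably proves (ii). ∎

## 5 Finite Regret and the Order of the Variances

We first relate $\Phi_K$ to the total variance. For finite $K$, with $\sigma_{\max}=\max_{k\le K}\sigma_k>0$ and $\ln_+=\max\{\ln,0\}$,
$$
\frac d2\sqrt{A_K\ln_+\frac{A_K}{d^2\sigma_{\max}^4}}\ \le\ \Phi_K\ \le\ 1+d\sqrt{A_K\ln K}. \tag{9}
$$
For the upper bound, the steps with $U_k>\ln K$ contribute at most $1$, and Cauchy–Schwarz handles the others. For the lower bound, let $u=\frac14\ln(A_K/(d^2\sigma_{\max}^4))$ be positive and take $g_k=d\sigma_k^2\sqrt{u/A_K}$. Then $U_K=u$ and $g_k\le\sqrt u\,e^{-2u}\le e^{-u}$. With Theorem 2, this gives the improvement over [5] stated in the introduction.

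A finer description uses blocks of doubly exponential length. Let $\sigma_{(1)}\ge\sigma_{(2)}\ge\cdots$ be the first $K$ terms in sorted order, padded with zeros. For integers $n\ge1$ and $m\ge0$, put
$$
a_m=2^{2^m},\qquad s_m(n)=d\Big(2^m\sum_{na_m<k\le na_{m+1}}\sigma_{(k)}^2\Big)^{1/2}.
$$

**Theorem 3.** *For every sequence and every finite $K$,*
$$
c\inf_n\Big\{n+\sup_ms_m(n)\Big\}\ \le\ 1+\Phi_K\ \le\ C\inf_n\Big\{n+\sum_ms_m(n)\Big\}.
$$
*If $\sigma_1\le\dots\le\sigma_K$, the left inequality is tight up to an absolute constant. If $\sigma$ is nonincreasing, the right inequality holds and is tight up to an absolute constant for all $K\le\infty$.*

The two sides have the shapes of Sudakov's and Dudley's bounds for Gaussian processes. Here the order of arrival decides which one is attained.

Say that $\sigma$ *permits finite regret* if, for each $\delta>0$, some algorithm has $\mathcal R^\infty<\infty$ with probability at least $1-\delta$ on every instance for $\sigma$.

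**Corollary 1.** *A sequence permits finite regret if and only if $\Phi_\infty<\infty$. A nonincreasing sequence permits finite regret if and only if it satisfies (1).*

*Proof.* The first statement follows from Theorems 1 and 2. For the second, fix $n$ and let $\Lambda_m$ be the sum of $\sigma_k^2$ over $na_m<k\le na_{m+1}$. Over this range, $\sum_k1/(k\sqrt{\ln k})$ is comparable to $2^{m/2}$, with constants depending on $n$. Also, for $k$ in this range,
$$
\sqrt{\Lambda_{m+1}}\le\Big(\sum_{s\ge k}\sigma_s^2\Big)^{1/2}\le\sum_{i\ge m}\sqrt{\Lambda_i}.
$$
Exchanging the order of summation shows that (1) is equivalent to $\sum_ms_m(n)<\infty$. Now apply Theorem 3. ∎

**Example.** Fix $d$ and $\gamma\ge0$, and let $\sigma_k^2=1/(k\ln^\gamma(k+2))$. Then $s_m(n)$ is of order $2^{m(1-\gamma/2)}$ whenever $n\le a_m$ and $na_{m+1}\le K$. Taking $n=1$ gives an upper bound in Theorem 3 and shows that only $n=O(\ln K)$ can matter. As $K\to\infty$, the minimax regret at fixed confidence is therefore of order
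$$
(\ln K)^{1-\gamma/2}\ \text{ if }\gamma<2,\qquad\ln\ln K\ \text{ if }\gamma=2,\qquad1\ \text{ if }\gamma>2 .
$$
If $\gamma=2$ and the same $K$ variances arrive in reverse order, the minimax regret is bounded uniformly in $K$. Thus no symmetric function of the variances describes the minimax regret up to constants. In particular, no function of $d$, $K$ and $A_K$ does.

### 5.1 Proof of Theorem 3

Let $B_m$ be the set of steps whose rank in the sorted order lies in $(na_m,na_{m+1}]$. For monotone sequences, break ties so that the rank is monotone in time. Put $\beta_m^2=\sum_{k\in B_m}b_k^2=2^{-m}s_m(n)^2$.

**Upper bounds.** Let $g$ be admissible. The steps of rank at most $2n$ contribute at most $2n$ to $\sum_kg_k$. Call $k\in B_m$ *live* if $U_k\le2^{m+2}$. The other steps of $B_m$ have $g_k\le a_{m+1}^{-2}$, so over all blocks they contribute at most $n\sum_m1/a_{m+1}\le n$. By Cauchy–Schwarz, the live steps of $B_m$ contribute at most $2^{m/2+1}\beta_m=2s_m(n)$. Hence $\Phi_K\le3n+2\sum_ms_m(n)$.

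Suppose now that $\sigma$ is nondecreasing. If there is a live step, let the last one lie in $B_l$. Then all live steps lie in blocks $B_m$ with $m\ge l$, and their values $g_k^2/b_k^2$ sum to at most $2^{l+2}$. Their total contribution is at most
$$
\Big(2^{l+2}\sum_{m\ge l}\beta_m^2\Big)^{1/2}\le\sqrt8\,\sup_ms_m(n).
$$

**Lower bounds.** We may assume $\Phi_K<\infty$. Take $R=1+\Phi_K$ and $n=\lceil3R\rceil$. By Lemma 2, a step $k$ of rank $r>n$ has $\mu_k\le3R/r<1$. Hence $b_k^2\le R/a_m$ on $B_m$.

Call $B_m$ *heavy* if $\beta_m\ge Ra_m^{-1/2}$. Over the other blocks, $\sum_ms_m(n)\le R\sum_m2^{m/2}a_m^{-1/2}\le CR$. On a heavy block, set
$$
u_m=\tfrac18\ln a_m,\qquad g_k=b_k^2\sqrt{u_m}/\beta_m .
$$
The block then adds $u_m$ to $U$, and it adds $\sqrt{u_m}\,\beta_m\ge s_m(n)/4$ to $\sum_kg_k$. Moreover,
$$
g_k\le\sqrt{u_m/a_m}\le a_m^{-1/4}=e^{-2u_m}.
$$
Using one heavy block and setting $g=0$ elsewhere is thus admissible in any order. This gives $n+\sup_ms_m(n)\le CR$.

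If $\sigma$ is nonincreasing, the blocks arrive in increasing order of $m$. Since $\sum_{i\le m}u_i\le2u_m$, we may use all heavy blocks together. This gives $n+\sum_ms_m(n)\le CR$. ∎

## 6 Conclusion

We have determined the fixed-confidence minimax regret of linear bandits for every announced variance sequence, and with it the exact condition for finite regret. Three questions remain. First, our inner policy comes from the minimax theorem, and we do not know an efficient algorithm with the same guarantee. Second, we have not optimized the factor $\delta^{-3/2}$. Third, our upper bound uses a variance bound that is common to all arms and known before the choice. It would be interesting to know for which sequences this information can be withheld at no cost.

## Appendix A: Proofs for the Upper Bound

### A.1 Proof of Lemma 1

We repeat the elliptical potential count argument of [8]. Each step forced in layer $j$ at least doubles $\det V_j$. After $N$ such steps, the AM–GM inequality gives $2^{N/d}\le1+16^jN/d$. This implies $N\le10dj$, regardless of the length of the game.

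Whether a step is forced in layer $j$ is decided before its noise is drawn, and such a step has $\sigma_k^2\le16^{-j}/d$. Let $S_j$ be the sum of $\epsilon_k^2$ over all these steps. Then
$$
\mathbb E\sum_j4^jS_j\le\sum_j10j\,4^{-j}\le5 .
$$
With probability at least $1-\delta/3$, we therefore have $S_j\le15\cdot4^{-j}/\delta$ for all $j$. We work on this event.

Let $X$ and $\eta$ be the design matrix and noise vector of layer $j$ at any time. Since $XV_j^{-1}X^\top\preceq I$,
$$
\|\hat\theta_j-\theta^*\|_{V_j}\le16^{-j}\|\theta^*\|_{V_j^{-1}}+\|X^\top\eta\|_{V_j^{-1}}\le4^{-j}+\sqrt{S_j}\le\kappa2^{-j}.
$$
Layer $j$ eliminates arms only when every remaining arm has $\|x\|_{V_j^{-1}}<1$. All their means are then estimated to within $\kappa2^{-j}$. By induction on $j$, an optimal arm survives layer $j$, and every survivor has gap at most $4\kappa2^{-j}$. This also holds for $j=0$, before any elimination.

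A step forced in layer $j$ thus has gap at most $8\kappa2^{-j}$. All forced steps together cost at most $\sum_j10dj\cdot8\kappa2^{-j}=160\kappa d$. At a step that is not forced, the last completed layer $j\ge0$ satisfies $2^{-j-1}<\bar\rho_k$, so all remaining gaps are at most $8\kappa\bar\rho_k$. ∎

### A.2 Proof of Lemma 3

(i) The function $\psi(\tau)=\Phi_{k-1}-\phi_k((1\wedge\tau)^{1/4})$ is bounded, nonnegative and nondecreasing. It is the integral of the indicators of its superlevel sets, which are half-lines or empty. For a half-line $H$ with left endpoint $s>0$,
$$
\int_0^1\mathbf 1\{\tau/z\in H\}\,dz=1\wedge(\tau/s).
$$
For $s=0$, the integral is $1$ or $\mathbf 1\{\tau>0\}$. All of these functions are concave and nondecreasing on $[0,\infty)$. So is $f_k(\tau)=R\tau^{1/4}-\Phi_{k-1}+\int_0^1\psi(\tau/z)\,dz$. The stated bounds follow from $0\le\phi_k\le\Phi_{k-1}$.

(ii) We have
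$$
D=R\tau^{1/4}\big(1-(1-u)^{1/4}\big)+\int_0^1\Big[\phi_{k+1}\Big(\big(1\wedge\tfrac{(1-u)\tau}z\big)^{1/4}\Big)-\phi_k\Big(\big(1\wedge\tfrac\tau z\big)^{1/4}\Big)\Big]dz. \tag{10}
$$
The integrand is nonnegative by monotonicity, and $(1-u)^{1/4}\le1-u/4$.

(iii) Write $\mu=\mu_k=b_k^2/R$. By (ii), $8D\ge\tau^{1/4}g^2/\mu$. There are three cases.

- If $\tau>1/2$, then $g\le\mu+g^2/(4\mu)\le\mu+3D$.
- If $\tau\le1/2$ and $g>\tau^{1/4}$, then $\tau>0$, and the AM–GM inequality gives
$$
\mu y^2+8D\ge g^2\Big(\frac\mu\tau+\frac{\tau^{1/4}}\mu\Big)\ge2g^2\tau^{-3/8}\ge2g .
$$
- If $\tau\le1/2$ and $g\le\tau^{1/4}$, let $z\in[1/2,1]$, $t=(\tau/z)^{1/4}\in[\tau^{1/4},1]$ and $h=g/3$. Then $h^2/b_k^2\le u/4$ and $h\le t/3\le te^{-h^2/b_k^2}$. Also $t(1-u)^{1/4}\le te^{-h^2/b_k^2}$. By (2), the integrand in (10) is at least $g/3$ for these $z$. Hence $D\ge g/6$.

In each case, $g\le6D+\mu(1+y^2)$. ∎

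### A.3 Expected regret

**A bound for known $K$.** We prove $\mathbb E\mathcal R^K\le C(\Phi_K+d\ln K)$ for finite $K\ge2$. We may assume $K\ge d$. Omit the screening step, and round with $\alpha_k=\alpha=1/(dK^2)$ and $\zeta_k=\alpha^2/20$.

In the Bayesian argument of Section 3.1, consider $L_k=\ln\det(\Sigma_k+\alpha^2I)$. Its range has length at most $d\ln(1+\alpha^{-2})$, and by (3) it never increases in conditional expectation. At a wide step we have $w>\bar\sigma_k\ge\alpha$. Then (3) and Jensen's inequality give
$$
\mathbb E_k[L_k-L_{k+1}]\ge\sum_i\frac{u_i\lambda_i}{\lambda_i+\alpha^2}\ge\frac12\sum_{i:\lambda_i>0}\frac{p_i}{1+\alpha^2/\lambda_i}\ge\frac1{2(1+\alpha^2/w^2)}\ge\frac14 .
$$
So the expected number of wide steps is at most $4d\ln(1+\alpha^{-2})$. At all other steps, (4) holds without truncation. The same minimax argument gives a policy whose expected regret on every finite instance is at most $88(d+\Phi_K(\bar\sigma))+8d\ln(1+\alpha^{-2})$.

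Inequality (6) still holds, because $K(3d\alpha)^{2/3}\le4$. The coupling of Section 3.2 fails with probability at most $2K\zeta_1$, in which case the regret is at most $2K$. Rounding the arms costs at most $2K\zeta_1$. These losses are $O(1)$, which proves the bound.

**Finite regret needs a positive failure probability.** Suppose that all $\sigma_k>0$. Offer the arms $0$ and $e_1$ at every step, and let $\theta^*=\pm e_1/4$. Make the zero arm noiseless. Under both signs, let the reward of $e_1$ have support exactly $\{\pm1/4,\pm1/2\}$, the correct mean, and variance at most $\sigma_k^2$.

Suppose an algorithm has almost surely finite regret under the minus sign. Then some finite history, followed by no further pull of $e_1$, has positive probability. The same event has positive probability under the plus sign, where it causes infinite regret. Hence no algorithm has almost surely finite regret, or finite expected regret, on all instances for $\sigma$.
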